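# A Short Convergence Proof for the Level-Value Estimation Algorithm and Its Stochastic Implementation with Large Enough Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peng, Wu and Zheng minimize a function by applying Newton's method to an integral of it over its level sets. The integrals are computed either exactly (LVEM) or by importance sampling (ILVEM). We give a short proof that the level values converge to the global minimum and that the level sets decrease to the set of minimizers, assuming that the level sets above the minimum have positive, finite measure. For ILVEM the convergence is almost sure. It requires a weak form of the precision condition used in the original proof, which we verify for large enough finite samples. The argument consists of the Cauchy–Schwarz inequality and a telescoping sum. It uses no derivatives, convexity or theory of Newton's method. Two claims in the original preprint cannot be retained, and we give a counterexample to each: its sample-size formula does not ensure convergence, and the whole elite sample need not approach the minimizers.

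**Keywords:** Global Optimization; Level-Value Estimation; Importance Sampling; Almost Sure Convergence; Cross-Entropy Method.

## 1 Introduction

We study the problem

$$c^*=\min_{x\in\mathbb R^n}F(x),\tag{1.1}$$

where $F$ is a Borel function that attains its minimum. In the work of Peng, Wu and Zheng [1], $F$ is the exact penalty function for minimizing $f$ over a compact set $D$. Thus $F=f$ on $D$ and $F\ge f+a\vartheta$ outside $D$, where $a,\vartheta>0$.

Our notation is as follows.

- $\nu$: Lebesgue measure.
- $H_c=\{x:F(x)\le c\}$: the level set at height $c$.
- $H^*=H_{c^*}$: the set of global minimizers.
- $c_1=F(x_0)$: the initial level, for a starting point $x_0$. We put $L=c_1-c^*$.

We make one standing assumption:

**(A)** $\nu(H_c)>0$ for every $c>c^*$, and $U:=\nu(H_{c_1})<\infty$.

This is the measure condition in assumption 1) of [1], written for the penalized level sets, which [1] identifies with the feasible ones when $a$ is large. For instance, suppose that $f$ is bounded below, $x_0\in D$ and $a\vartheta>c_1-\inf f$. Then $F>c_1$ outside $D$, so $H_c=\{x\in D:f(x)\le c\}$ for $c\le c_1$, and (1.1) has the same value and solutions as the constrained problem. These level sets are compact if $f$ is also lower semicontinuous on $D$.

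Lowering a level by integrating over the current level set is the idea of the integral method of Chew and Zheng [2]. Phu and Hoffmann [3] used a related integral to compute essential suprema. Wu, Yu, Tian and Zhang [4] gave a level-value method based on Newton's iteration and uniformly distributed points. In [1] the integrals are estimated by importance sampling, with a density adapted by the cross-entropy method [5].

The main result of [1] is Theorem 5.7, on the convergence of this stochastic algorithm, ILVEM. Its deterministic counterpart is Theorem 3.1. The proof first establishes differentiability and convexity of a variance function, and then passes through six lemmas to treat ILVEM as an inexact Newton method at a degenerate root. We know of no other proof. All numbering and all criticisms below refer to the preprint. Of the journal version we have seen only the abstract, which describes the same route.

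Our proof rests on two facts. The steps have sum at most $L$, because the levels never pass below $c^*$. On the other hand, the Cauchy–Schwarz inequality keeps the expected step away from zero as long as the level stays away from $c^*$. Passing to the limit of monotone levels is traditional in integral optimization [2], and our use of Cauchy–Schwarz is the familiar second-moment device. Requiring accuracy only with a fixed probability, conditionally on the past, is an idea we take from Bandeira, Scheinberg and Vicente [6].

The results compare with those of [1] as follows.

1. Theorem 3.1 of [1] is proved in full.
2. The proof of Theorem 5.7 in [1] requires an integral estimate to meet a precision condition with probability $1-\delta$, and then lets $\delta\to0$ and the sample size tend to infinity. We obtain almost sure convergence of the levels and level sets from one side of that condition, with any fixed $\delta<1$, finite samples and arbitrary positive sampling densities.
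3. Read literally, Theorem 5.7 also asserts that a particular sample-size formula suffices and that the entire elite set converges to $H^*$. We do not prove these two assertions, because they are false. When the level sets are compact, we prove that the elite points lying in the current level set approach $H^*$.

Section 2 records the two elementary facts that we need. Section 3 treats LVEM. Section 4 describes the sampling, and Section 5 proves convergence of ILVEM. The counterexamples are in Section 6 and are not used in the proofs. Section 7 concludes.

## 2 The variance function and the mean deviation function

Let $\psi(x,c)=\max\{c-F(x),0\}$. The variance function and the mean deviation function of [1] are

$$v(c)=\int\psi(x,c)^2\,d\nu,\qquad m(c)=\int\psi(x,c)\,d\nu .\tag{2.1}$$

For $c^*\le c\le c_1$ we have

$$0\le\psi(\cdot,c)\le(c-c^*)\,\mathbf 1_{H_{c_1}},\tag{2.2}$$

so both integrals are finite.

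**Lemma 2.1.**

1) *The functions $m$ and $v$ are non-decreasing, and they are positive for $c>c^*$.*

2) *If $c_k\downarrow c^*$, then the sets $H_{c_k}$ decrease and their intersection is $H^*$. If they are compact, they also converge to $H^*$ in the Hausdorff distance.*

**Proof:** 1) The function $\psi$ is non-decreasing in $c$. If $c^*<b<c$, then $\psi(\cdot,c)\ge c-b$ on $H_b$, which has positive measure.

2) The inequality $F(x)\le c_k$ holds for all $k$ exactly when $F(x)\le c^*$. In the compact case, fix $r>0$. The compact sets $\{x\in H_{c_k}:\operatorname{dist}(x,H^*)\ge r\}$ decrease and have empty intersection, so they are eventually empty. ∎

## 3 Algorithm LVEM and convergence

As in [1], convergence refers to the infinite sequence obtained by omitting the stopping test. In both algorithms, a step of the form $0/0$ is taken to be $0$.

**Algorithm 3.1 (LVEM).** For $k=1,2,\dots$, set

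$$\lambda_k=\frac{v(c_k)}{2m(c_k)},\qquad c_{k+1}=c_k-\lambda_k .$$

**Theorem 3.1.** *Under (A), LVEM satisfies $c_k\downarrow c^*$ and $H_{c_k}\downarrow H^*$.*

**Proof:** By (2.2) and induction, $0\le\lambda_k\le(c_k-c^*)/2$. Hence $c_k$ decreases to a limit $c_\infty\ge c^*$, and $\lambda_k\to0$. If $c_\infty>c^*$, Lemma 2.1 gives $\lambda_k\ge v(c_\infty)/(2m(c_1))>0$ for every $k$, a contradiction. The statement about sets follows from Lemma 2.1. ∎

## 4 Importance sampling and the updating mechanism

At iteration $k$, a probability density $g_k>0$ on $\mathbb R^n$ and a finite sample size $N_k$ are chosen as measurable functions of the past. Given the past, the points $X^k_1,\dots,X^k_{N_k}$ are drawn independently from $g_k$. We write $P_k$ and $E_k$ for probability and expectation conditional on the past. Define

$$\hat I_k(h)=\frac1{N_k}\sum_{i=1}^{N_k}\frac{h(X_i^k)}{g_k(X_i^k)} .$$

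This is a sum with positive weights, and $E_k\hat I_k(h)=\int h\,d\nu$ for every $h\ge0$ determined by the past. The estimates of $m(c_k)$ and $v(c_k)$ are

$$\hat m_k=\hat I_k\big(\psi(\cdot,c_k)\big),\qquad \hat v_k=\hat I_k\big(\psi(\cdot,c_k)^2\big).$$

Fix $\tau,\delta\in(0,1)$. Our *precision condition* is

$$P_k\{\hat m_k\ge(1-\tau)\,m(c_k)\}\ge1-\delta .\tag{4.1}$$

The proof in [1], at (5.28)–(5.29), relies on the stronger statement that $|\hat m_k-m(c_k)|<\epsilon_k\le\tau m(c_k)$ with probability $1-\delta$. It also assumes that

$$V_k=\int\frac{\psi(x,c_k)^2}{g_k(x)}\,d\nu$$

is finite. This is automatic when $g_k$ is normal and $H_{c_k}$ is bounded.

**Lemma 4.1.** *Condition (4.1) holds if $m(c_k)=0$, or if*

$$N_k\ge\frac{V_k}{\delta\tau^2m(c_k)^2}.\tag{4.2}$$

**Proof:** The first case is trivial. For the second, apply Chebyshev's inequality to $\hat m_k$, which has conditional mean $m(c_k)$ and conditional variance at most $V_k/N_k$. ∎

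Our convergence proof allows any rule for updating $g_k$. We record the rule of [1] in order to discuss its elite sets. There $g_k$ is normal, with independent coordinates of means $\mu_k$ and variances $\sigma_k^2$. The *elite set* $\hat H_k$ consists of the $\lfloor\rho N_k\rfloor\ge1$ best sample points. If these have coordinatewise mean $\bar\mu_k$ and variance $\bar\sigma_k^2$, then

$$\mu_{k+1}=\alpha\bar\mu_k+(1-\alpha)\mu_k,\qquad \sigma_{k+1}^2=\beta_k\bar\sigma_k^2+(1-\beta_k)\sigma_k^2 .\tag{4.3}$$

Here $\beta_k=\beta-\beta(1-1/k)^q$, and the parameters satisfy $0<\rho<0.1$, $0.5<\alpha<0.9$, $0.8<\beta<0.99$ and $5\le q\le10$.

We take "best" to mean least $F$. The text of [1] says least $\psi$. This appears to be a slip, since it favours points outside the level set. Section 6 covers both readings.

## 5 Implementable algorithm ILVEM and convergence

**Algorithm 5.1 (ILVEM).** For $k=1,2,\dots$:

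**Step 1.** Draw $N_k$ points from $g_k$, and compute $\hat m_k$ and $\hat v_k$.

**Step 2.** Set $\hat\lambda_k=\hat v_k/(2\hat m_k)$ and $c_{k+1}=c_k-\hat\lambda_k$.

**Step 3.** Form $\hat H_k$ and choose $g_{k+1}$, for example by (4.3).

**Lemma 5.1.** *Under (A), for any densities and sample sizes,*

$$0\le\hat\lambda_k\le\frac{c_k-c^*}{2}\qquad\text{and}\qquad\Big(E_k\sqrt{\hat m_k}\Big)^2\le2U\,E_k\hat\lambda_k .\tag{5.1}$$

*In particular, $c_k$ decreases to a limit $c_\infty\ge c^*$, and $\sum_k\hat\lambda_k\le L$.*

**Proof:** If $c^*\le c_k\le c_1$, then (2.2) gives $\hat v_k\le(c_k-c^*)\hat m_k$. The first assertion follows by induction, and it implies the last sentence of the lemma.

Put $\hat u_k=\hat I_k(\mathbf 1_{H_{c_1}})$, so that $E_k\hat u_k=U$. Since $\psi(\cdot,c_k)$ vanishes outside $H_{c_1}$, the Cauchy–Schwarz inequality for the sum $\hat I_k$ gives $\hat m_k^2\le\hat u_k\hat v_k$. Thus

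$$\hat m_k\le2\hat u_k\hat\lambda_k ,$$

which also holds when $\hat m_k=0$. Take square roots and apply the Cauchy–Schwarz inequality for $E_k$. ∎

**Theorem 5.2.** *Assume (A). Suppose that (4.1) holds almost surely at every iteration, as it does for the sample sizes of Lemma 4.1. Then, with probability one:*

1) *$c_k\downarrow c^*$ and $H_{c_k}\downarrow H^*$.*

2) *If the sets $H_c$, $c\le c_1$, are compact, then $H_{c_k}\to H^*$ in the Hausdorff distance. In particular, the points of $\hat H_k\cap H_{c_k}$ approach $H^*$ uniformly.*

**Proof:** Let $\kappa=(1-\delta)^2(1-\tau)$. By (4.1) and (5.1),

$$\kappa\,m(c_k)\le\Big(E_k\sqrt{\hat m_k}\Big)^2\le2U\,E_k\hat\lambda_k .$$

Taking expectations and summing, we obtain

$$\kappa\sum_{k\ge1}E\,m(c_k)\le2U\,E\sum_{k\ge1}\hat\lambda_k\le2UL .\tag{5.2}$$

Every term $E\,m(c_k)$ is at least $E\,m(c_\infty)$, so $m(c_\infty)=0$ almost surely. Lemma 2.1 now gives $c_\infty=c^*$ and the statements about sets. ∎

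This completes the convergence proof. The bound (4.2), like the tolerance (5.28) of [1], involves unknown integrals. The same argument also gives a sample size that does not.

**Corollary 5.3.** *Under (A), the conclusions of Theorem 5.2 remain true if (4.1) is replaced by the condition that $N_kg_k\ge1$ on $H_{c_1}$ for every $k$.*

**Proof:** Write $m=m(c_k)$. By the hypothesis and (2.2),

$$E_k\hat m_k^2\le m^2+V_k/N_k\le m^2+v(c_k)\le L(U+1)\,m .$$

Hölder's inequality gives $m^3\le\big(E_k\sqrt{\hat m_k}\big)^2E_k\hat m_k^2$. Hence $m(c_k)^2\le2UL(U+1)E_k\hat\lambda_k$ by (5.1). Sum as in (5.2). ∎

For example, if $g_k$ is normal and $H_{c_1}$ lies in a known box $B$, any $N_k\ge1/\min_Bg_k$ suffices.

**Remark 5.1.** The statement about elite points is not vacuous. If $c_1>c^*$, then (5.1) shows that $c_k>c^*$ for all $k$, so convergence forces infinitely many nonzero steps. At each of them, the sample point with least $F$ belongs to $\hat H_k\cap H_{c_k}$.

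**Remark 5.2.** In Theorems 3.1 and 5.2, the assumption $U<\infty$ can be weakened to $m(c_1)<\infty$, which is needed even to define LVEM. This may matter for an infeasible starting point. The proof of Theorem 3.1 is unchanged. For Theorem 5.2, suppose $c_1>c^*$. By (4.1), each step is nonzero with conditional probability at least $1-\delta$, so almost surely there is a first $K$ with $c_K<c_1$. Then $\nu(H_{c_K})\le m(c_1)/(c_1-c_K)<\infty$, and the theorem applies conditionally from iteration $K$ onward.

## 6 Counterexamples

Both examples have $n=1$, satisfy (A), have compact level sets and use the update (4.3). Premature convergence of the cross-entropy method is a known phenomenon; see Costa, Jones and Kroese [7] for the discrete case.

**Example 1 (the sample size of [1] is insufficient).** Up to rounding, [1] prescribes

$$N_k=\Big\lfloor\Big(\frac{-\ln\delta}{2\epsilon_k^2}\Big)^n\Big\rfloor+1,\qquad \epsilon_k\le\min\Big\{\tau_1m(c_k),\ \frac{\tau_2\,v(c_k)}{2(c_k-c^*)}\Big\}.\tag{6.1}$$

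Take $f(x)=|x|$, $D=[-3,3]$, $x_0=3$ and $\mu_1=2$. Then $c^*=0$, and $m(c)=c^2$ and $v(c)=2c^3/3$ for $0\le c\le3$. So $\epsilon_k=\tau\min\{1,c_k^2\}/3$ is admissible with $\tau_1=\tau_2=\tau$.

While $c_k\ge1$, the sample size is a constant $N$. Take $\tau$ small enough that $N>10$, and put $\rho=1/N$. At these iterations there is one elite point, so $\bar\sigma_k=0$. Define

$$s_k=\sigma_1\prod_{j<k}(1-\beta_j)^{1/2}.$$

Since $\beta_j=\beta q/j+O(j^{-2})$ and $\beta q>4$, we have $\sum_ks_k=C\sigma_1$, where $C<\infty$ depends only on $\beta$ and $q$. Write $X_i^k=\mu_k+\sigma_kZ_{ki}$ with independent standard normal variables $Z_{ki}$, and put

$$W_k=\sum_{j\le k}s_j\max_{i\le N}|Z_{ji}|,\qquad W_0=0 .$$

Markov's inequality gives $P\{W_\infty\le1\}\ge1-NC\sigma_1$. On this event we claim that, for all $k$,

$$c_k\ge1,\qquad\sigma_k=s_k,\qquad|\mu_k-2|\le W_{k-1}.$$

This holds for $k=1$. If it holds for $k$, then every sample point lies within $W_k\le1$ of $2$. By (4.3), so does $\mu_{k+1}$, and $\sigma_{k+1}=s_{k+1}$. Moreover $\psi(X_i^k,c_k)\le c_k-1$ for all $i$. Hence $\hat\lambda_k\le(c_k-1)/2$ and $c_{k+1}\ge1$, which proves the claim.

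Thus, for any fixed $\delta$ and any ranking of the samples, the levels stay at least $c^*+1$ with probability arbitrarily close to one when $\sigma_1$ is small.

**Example 2 (the whole elite set need not converge).** Take

$$f(x)=\min\{|x|,\ |x-4|-1\},\qquad D=[-6,6],\qquad x_0=3 .$$

Then $H^*=\{4\}$ and $c_1=0$. Let $\alpha=0.8$, $\beta=0.84$, $\rho=1/20$, $\mu_1=0$ and $\sigma_1=10^{-3}$. Rank the samples either by least $F$, or by least $\psi$ with ties broken by least $F$. Suppose that

$$|\mu_k|\le\sigma_k\le10^{-3},\tag{6.2}$$

as is true for $k=1$, and let $J_k=[-\sigma_k/5,\sigma_k/5]$.

A sample point lies in $J_k$ with probability at least $0.4\,\varphi(1.2)>0.07$, where $\varphi$ is the standard normal density. By Markov's inequality for the fourth moment, it lies in $[2,\infty)$ with probability at most $3\sigma_k^4$. The law of large numbers therefore shows that, for every sufficiently large $N_k\ge20$, the following event has conditional probability at least $1-2^{-k-1}$: at least $N_k/20$ points lie in $J_k$, and at most $4\sigma_k^4N_k$ points lie in $[2,\infty)$.

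Suppose this event occurs. On $J_k$ we have $\psi(\cdot,c_k)=0$ and $F\le\sigma_k/5$. Under either ranking, every elite point therefore satisfies $F\le\sigma_k/5$, and so lies in $J_k\cup[2,6]$. There are at least $N_k/40$ elite points, so the fraction of them in $[2,6]$ is at most $160\sigma_k^4<1$. Consequently

$$\bar\mu_k^2+\bar\sigma_k^2\le\frac{\sigma_k^2}{25}+36\cdot160\,\sigma_k^4\le\frac{\sigma_k^2}{16}.$$

Now (4.3) gives $0.4\sigma_k\le\sigma_{k+1}\le\sigma_k$ and $|\mu_{k+1}|\le0.8\sigma_k/4+0.2\sigma_k=0.4\sigma_k$. So (6.2) holds for $k+1$.

With probability at least $1/2$, then, every $\hat H_k$ contains a point of $[-10^{-3},10^{-3}]$, which is at distance more than $3$ from $H^*$. We may take the $N_k$ large enough to satisfy (4.2) as well, and of the form (6.1) with small $\epsilon_k$. The levels then converge to $c^*$ almost surely, while the elite sets fail to converge to $H^*$ with probability at least $1/2$.

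## 7 Further discussion and conclusions

The convergence of level-value estimation can be proved without its interpretation as Newton's method. For ILVEM the essential inequality is $\hat m_k\le2\hat u_k\hat\lambda_k$, which holds for every sample and makes any error estimate for $\hat v_k$ unnecessary. Under (A) and (4.1), inequality (5.2) and monotonicity also give the quantitative bound

$$E\,m(c_k)\le\frac{2UL}{(1-\delta)^2(1-\tau)\,k}.$$

These results do not establish efficiency. When $g_k$ concentrates, the sample sizes in Lemma 4.1 and Corollary 5.3 can be enormous. A standard remedy, used for example in [8], is to mix $g_k$ with a fixed density. If $H_{c_1}$ lies in a box $B$ and the mixture gives weight $w>0$ to the uniform density on $B$, then Corollary 5.3 yields almost sure convergence of the levels with any constant sample size $N\ge\nu(B)/w$.
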